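# THE THOMSON PROBLEM FOR 2n+1 POINTS IN HIGH DIMENSIONS: EXACT SYMMETRY FROM INEXACT CERTIFICATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thomson problem in $\mathbb R^n$ asks for $N$ points on the unit sphere that minimize the energy of the Coulomb potential $r^{2-n}$. For $N=2n$ the answer is the cross polytope. We treat the next case, $N=2n+1$, for all sufficiently large $n$. We prove that every minimizer is a *tricapped antiprism*: three points on a great circle, together with two oppositely oriented regular simplices of $n-1$ vertices each. Its symmetry group is exactly $S_{n-1}$. In particular, the natural candidate, a pole with two dual simplices, is not a minimizer. The problem thus reduces exactly to six parameters. We identify the limit of this reduced problem and show that, in the limit, exactly two of the three caps are orthogonal to each other. We do not prove that the optimal parameters are unique, and we do not compute the threshold dimension. The proof needs neither a tight relaxation nor a computer.

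## 1. Introduction

**1.1. Minimizers without a tight bound.** Most exact results on spherical energy come from a sharp linear or semidefinite programming bound. Xie [14] showed that a small residual can be tolerated. Her certificates for nine and ten points on $\mathbb S^2$ are accurate to $10^{-50}$, and a combinatorial step followed by a local argument makes the conclusion exact. That method starts from a known candidate and a numerically tight relaxation, and it treats one instance at a time.

We obtain an exact conclusion for infinitely many instances without either ingredient. The certificates determine the shape of the minimizer, and this shape is unexpected.

**1.2. Approach: certificates that depend on the competitor.** We follow the outline of [14], with a different tool at each step.

1. *A three-point identity with a large residual.* It shows that, after boundedly many projections, a configuration of low energy splits into nearly antipodal pairs.
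2. *An adaptive certificate.* The differences of these pairs satisfy a linear relation. We bound the potential by tangent lines whose slopes depend on that relation.
3. *Combinatorial recovery.* The slack in this bound leaves room for only three exceptional points, which lie close to a plane.
4. *Symmetrization.* We compare the configuration with a symmetric one built from its own averages. This replaces a Hessian bound at a known candidate.

**1.3. Application: the Thomson problem in $\mathbb R^n$.** For a finite set $X\subset\mathbb S^{n-1}$ put
$$p=\frac{n-2}{2},\qquad f(t)=(1-t)^{-p},\qquad E(X)=\sum_{x\ne y}f(x\cdot y),$$
where the sum is over ordered pairs. This is $2^{n/2}$ times the Coulomb energy $\sum_{\{x,y\}}|x-y|^{2-n}$.

Let $s_1,\dots,s_m$ be the unit vertices of a centered regular simplex in $\mathbb R^{m-1}$, and let $D_m=\{\pm s_i\}$. Now take $m=n-1$ and write $\mathbb R^n=\mathbb R^2\oplus\mathbb R^{n-2}$. Let $a,b$ lie in the open unit disc, and let $z=(z_1,z_2,z_3)$ be distinct unit vectors of $\mathbb R^2$, called *caps*. The *tricapped antiprism* $\mathcal A(a,b,z)$ consists of the $2n+1$ points
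$$(z_l,0),\qquad \big(a,\sqrt{1-|a|^2}\,s_i\big),\qquad \big(b,-\sqrt{1-|b|^2}\,s_i\big).$$
Modulo rotations, this family has six parameters.

**Theorem 1.1.** *There is $n_0$ such that, for $n\ge n_0$, every minimizer of $E$ among sets of $2n+1$ points on $\mathbb S^{n-1}$ is congruent to a tricapped antiprism. Its symmetry group is exactly the group $S_{n-1}$ permuting the $s_i$.*

Call $z$ *admissible* if $z_k\cdot z_l\le0$ for $k\ne l$. For $a,b\in\mathbb R^2$ define
$$\Phi(a,b,z)=\sum_{l=1}^3\big(e^{z_l\cdot a}+e^{z_l\cdot b}\big)+e^{-1/2}\big(|a|^2+|b|^2\big)+2e^{1/2}\,a\cdot b .$$
Let $\Phi_*$ be its minimum over all $a,b$ and all admissible $z$.

**Theorem 1.2.** *As $n\to\infty$, the minimal energy of $2n+1$ points is*
$$E(D_{n-1})+2n\Phi_*+o(n),$$
*and $\Phi_*<-11.9$. If $\mathcal A(a_n,b_n,z^{(n)})$ are minimizers, then $(pa_n,pb_n,z^{(n)})$ is bounded, and each limit point is admissible and minimizes $\Phi$. At every admissible minimizer of $\Phi$, exactly one pair of caps is orthogonal and no pair is antipodal.*

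**1.4. Contributions.** Theorem 1.1 reduces a problem in order $n^2$ variables to one in six variables, with no assumption on the competitors. We know of no earlier result that identifies the structure of the Coulomb minimizers of $2n+1$ points in infinitely many dimensions.

The natural candidate is a pole together with two dual simplices of $n$ vertices each. This is the shape proposed for the optimal spherical code of this size [9, Example 5.10.4], [2, §3.3]. It has symmetry $S_n$, so for large $n$ Theorem 1.1 excludes it for every choice of the two heights.

**1.5. Related work.** *Energy minimization.* Linear programming bounds for energy are due to Yudin [15]. Cohn and Kumar [5] used them to prove universal optimality of simplices, cross polytopes and other special configurations. Three-point bounds come from [1, 7]. On $\mathbb S^2$, computer-assisted proofs treat five [12], eight [10], nine and ten [14], and eleven [13] points, among others. Dragnev and Musin [8] solved the logarithmic problem for $n+2$ points. Ballinger et al. [2] studied $2n+1$ and $2n+2$ points numerically and conjectured that $D_{n+1}$ minimizes the Coulomb energy for $n\ge6$. For optimality properties of $D_{n+1}$ among antipodal sets, see [3].

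*Techniques.* Projecting away one point at a time is the classical inductive proof of Rankin's bound [11]. The inequality $\operatorname{tr}M^3\ge0$, for a nonnegative matrix $M$ derived from a Gram matrix, appears in [6, Theorem 1.3]. Bukh and Cox [4] bound the inner products of slightly more than $n$ lines through the kernel of their Gram matrix. We use all three ideas.

**1.6. Organization.** Section 2 treats the candidate family. Sections 3 and 4 construct the certificates, and Section 5 recovers the caps. Section 6 localizes a minimizer, and Section 7 proves exact symmetry. Section 8 analyzes $\Phi$ and completes the proofs.

## 2. Conventions and the candidate family

We argue along sequences with $n\to\infty$ and pass to subsequences freely. The positive constants $c,C$ do not depend on $n$. The notation $\tilde O$ hides powers of $\log n$. Put
$$\delta=\exp(-\sqrt{\log n}),\qquad \sigma=\sinh\tfrac12,\qquad\gamma=\cosh\tfrac12 .$$
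Then $\delta^{-1}=n^{o(1)}$, and $\tilde O(\delta^{c})=o(1)$ for every $c>0$. We write $t_{xy}=x\cdot y$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For $m=n+O(1)$ put $\tau=1/(m-1)$. The non-antipodal pairs of $D_m$ have energy
$$E_m'=2m(m-1)\big(f(\tau)+f(-\tau)\big)=4\gamma n^2+O(n),$$
and $E(D_m)=E_m'+o(1)$.

**Lemma 2.1.** *For fixed $a,b$ and admissible $z$,*
$$E(\mathcal A(a/p,b/p,z))=E_{n-1}'+2n\Phi(a,b,z)+o(n).$$

*Proof.* Up to $O(n^{-3})$, the inner products of simplex vertices with different indices are
$$-\tau+|a|^2/p^2,\qquad -\tau+|b|^2/p^2,\qquad \tau+a\cdot b/p^2.$$
Expand $f$, using $f'(\pm\tau)=pe^{\pm1/2}(1+O(1/n))$ and $m^2/p=2n+O(1)$. This gives the quadratic part of $\Phi$. The pairs with one cap give the exponentials. All other pairs contribute $O(1)$. □

**Lemma 2.2.** *Consider a sequence $(a,b,z)$ in which $z$ tends to an admissible triple. Suppose that $\Phi$, with its exponential terms halved, is bounded above along it. Then $(a,b)$ is bounded. In particular $\Phi_*$ is attained.*

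*Proof.* Suppose $R=|(a,b)|\to\infty$. The exponentials are $O(R^2)$, so a limit $(a',b')$ of $(a,b)/R$ satisfies $z_l\cdot a'\le0$ and $z_l\cdot b'\le0$ for the limiting caps. Two of these caps make an angle in $[\pi/2,2\pi/3]$. They confine $a',b'$ to a sector of opening at most $\pi/2$, so $a'\cdot b'\ge0$. The quadratic part of $\Phi$ then tends to $+\infty$, a contradiction. □

For a slope $\Omega>0$ let $\theta(\Omega)=1-(\Omega/p)^{-1/(p+1)}$ be the point where $f'=\Omega$. Put $f^*(\Omega)=\Omega\theta(\Omega)-f(\theta(\Omega))$. Then $(f^*)'=\theta$, and $f(t)\ge\Omega t-f^*(\Omega)$ for all $t<1$.

**Lemma 2.3.** *Fix $c_0>0$ and let $c_0p\le\Omega\le n^2$. Then $\theta'(\Omega)=O(n^{-2})$ and $\theta''(\Omega)=O(n^{-3})$. For $t=O(\sqrt\delta)$,*
$$f(t)\ge\Omega t-f^*(\Omega)+cn\delta^{-1/2}\big(t-\theta(\Omega)\big)^2 .$$

*Proof.* The derivative bounds follow from the formula for $\theta$. We have $f''\ge cn^2$ on $[\theta-1/p,1)$. By convexity, the gap above the tangent line is at least $c\min(n^2d^2,n|d|)$, where $d=t-\theta=O(\sqrt\delta)$. □

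## 3. A three-point identity

Consider $N=2n+O(1)$ unit vectors in $\mathbb R^d$, with $N\ge2d$ and Gram matrix $G$. Write $G-I=P-M$, where $P$ and $M$ are the entrywise positive and negative parts. Call the configuration *tame* if $\|P\|_F=O(1)$ and all off-diagonal entries of $G$ are at most some $\alpha$ with $0<\alpha\le n^{-1+o(1)}$.

**Lemma 3.1.** *The quantities $N-2d$, $\|G\|$ and $\|M^2-I\|_F$ are bounded in terms of $\|P\|_F$ alone.*

*Proof.* Put $H=G-2I$. Then $(G-I)^2=I+GH$ and $(G-I)^3=GH^2+GH+G-I$. Expand $\operatorname{tr}M^3=\operatorname{tr}(P-(G-I))^3$, use $\operatorname{tr}P=\operatorname{tr}(G-I)=0$, and complete a square. The result is
$$3\|P\|_F^2+\operatorname{tr}P^3=\operatorname{tr}GH+\tfrac14\operatorname{tr}GH^2+\operatorname{tr}M^3+3\big\|G^{1/2}(P-\tfrac12H)\big\|_F^2. \tag{1}$$
The last three terms are nonnegative, and
$$\operatorname{tr}GH\ge N^2/d-2N\ge2(N-2d)\ge0.$$
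So $N-2d$ and $\operatorname{tr}GH^2$ are bounded. The second bound controls $\|G\|$, and then also $\|GH\|_F^2\le\|G\|\operatorname{tr}GH^2$. Finally,
$$\|M^2-I\|_F\le\|GH\|_F+2\|G-I\|\,\|P\|_F+\|P\|_F^2. \qquad\square$$

In a tame configuration, each point has inner product at most $-0.9$ with at most one other point. Indeed, two such points would have mutual inner product at least $0.62$.

Call the configuration *paired* if it splits into pairs $x_i,y_i$ $(1\le i\le m)$ with $x_i\cdot y_i\le-1+O(\delta)$. The $x_i$ and the $y_i$ form its two *sides*. Put
$$u_i=\tfrac12(x_i-y_i),\qquad w_i=\tfrac12(x_i+y_i),\qquad \eta=\sum_i|w_i|^2 .$$
The symbol $\sum'$ denotes a sum over ordered pairs of points with different indices.

**Lemma 3.2.** *In a tame paired configuration, points with different indices have inner product $O(\delta)$. Moreover $\sum't_{xy}^2=O(1)$ and $\eta=O(1)$.*

*Proof.* The four inner products between pairs $i$ and $j$ are at most $\alpha$ and sum to $4w_i\cdot w_j=O(\delta)$. This gives the first claim.

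If $x'$ is the partner of $x$, then $(M^2)_{x'y}\ge M_{xy}/2$. Lemma 3.1 therefore bounds $\sum'M_{xy}^2$, and hence $\sum't_{xy}^2$.

Since $\operatorname{tr}G^2\ge2N$, we have $\sum_{x\ne y}t_{xy}^2\ge N$. Thus $8\sum_i|u_i|^2|w_i|^2=2\sum_i(1-t_{x_iy_i}^2)\le\sum't_{xy}^2$. □

**Lemma 3.3 (Projection).** *Let $X$ be tame, and let $z\in X$ satisfy $z\cdot x\ge-1+\delta$ for all $x\in X$. Project the other points to $z^\perp$ and normalize them. The new inner products satisfy $\hat t_{xy}\le t_{xy}+\varepsilon_{xy}$, where*
$$0\le\varepsilon_{xy}\le n^{-1+o(1)},\qquad\|\varepsilon\|_F\le n^{-1/2+o(1)}.$$
*The new configuration is tame, $\|P\|_F$ increases by at most $o(1)$, and $N-2d$ increases by one.*

*Proof.* Put $k_x=z\cdot x$ and $r_x^2=1-k_x^2\ge\delta$. Then $\hat t_{xy}=(t_{xy}-k_xk_y)/(r_xr_y)$. We have
$$-k_xk_y\le\alpha(|k_x|+|k_y|),\qquad 0\le\frac1{r_xr_y}-1\le\frac{k_x^2+k_y^2}{2\delta}.$$
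So we may take $\varepsilon_{xy}=2\alpha(|k_x|+|k_y|)/\delta$. The Frobenius bound follows from $\sum k_x^2\le\|G\|$. □

## 4. An adaptive lower bound

**4.1. A scalar inequality.** Let $m=n+O(1)$ and $\tau=1/(m-1)$. Define $\gamma_n,\sigma_n$ by $f'(\pm\tau)=p(\gamma_n\pm\sigma_n)$, so that $\gamma_n\to\gamma$ and $\sigma_n\to\sigma$. With $\beta=2\sigma^2/(3\gamma)$, put, for $\rho\ge0$,
$$S(\rho)=\gamma_n+\beta(\rho^{3/2}-1),\qquad\Theta_\pm(\rho)=S(\rho)\pm\sigma_n\rho,\qquad\psi(\rho)=\tfrac12\sum_\pm f^*(p\Theta_\pm(\rho)).$$
The reason for this choice is that $S(v_iv_j)$ is a positive semidefinite kernel in $v_i,v_j\ge0$.

**Lemma 4.1.** *For large $n$ and all $\rho\ge0$, we have $\Theta_\pm(\rho)\ge1/10$ and*
$$\Lambda(\rho):=\psi(1)+\tfrac12p\tau\sigma_n(\rho^2-1)-\psi(\rho)\ge c(\rho-1)^2 .$$

*Proof.* The function $f^*(p\Theta)=p\Theta-(p+1)\Theta^{p/(p+1)}$ is at most $\Theta\log\Theta-\Theta$, and converges to it locally in $C^2$. We first treat the limit $n=\infty$, where $p\tau=1/2$ and
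$$\sigma=0.52109\ldots,\qquad\gamma=1.12762\ldots,\qquad\beta=0.16053\ldots.$$
The minimum of $\Theta_-$ is at $\rho=\gamma^2/\sigma^2$ and exceeds $0.15$.

*The range $0\le\rho\le9$.* Put $Z=\sqrt{1+\sigma^2\rho^2}$, and let $\Lambda_0$ be $\Lambda$ with $S$ replaced by $Z$. Use $(Z+\sigma\rho)(Z-\sigma\rho)=1$ and the inequality $A\log(A/B)-A+B\le(A-B)^2/B$. These give
$$\Lambda\ge\Lambda_0-Z(S-Z)^2.$$
The function $\Lambda_0$ vanishes at $Z=\gamma$, and $d\Lambda_0/dZ=Z(\chi(\gamma)-\chi(Z))$, where
$$\chi(Z)=\frac{\operatorname{arcosh}Z}{\sqrt{Z^2-1}}=\int_0^1\frac{ds}{1+2s(1-s)(Z-1)} .$$
The integral shows that $-\chi'(Z)\ge\frac43(1+Z)^{-2}$. Integrating twice and using $Z/(1+Z)\ge1/2$, we get
$$\Lambda_0\ge\frac{(Z-\gamma)^2}{3(1+\gamma)}\ge0.156\,(Z-\gamma)^2 .$$

The ratio $R=(S-Z)/(Z-\gamma)$ is the average of $k-1$ between $\gamma$ and $Z$, where $k=dS/dZ$ satisfies $k^2=(\rho^{-1}+\sigma^2\rho)/\gamma^2$. On $(0,1]$ the function $k$ decreases to $1$, so $0\le R\le R(0)<0.26$ there. On $[1,\sigma^{-2}]$ we have $0.9\le k\le1$, and afterwards $k$ increases. Hence $-0.1\le R\le R(9)<0.14$ on $(1,9]$, where we used $S(9)=5.301\ldots$ and $Z(9)=4.795\ldots$.

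In both cases $ZR^2<0.1$. Therefore $\Lambda\ge0.05(Z-\gamma)^2\ge c(\rho-1)^2$.

*The range $\rho\ge9$.* Here $S\le0.197\rho^{3/2}$. Using $\log s\le3s^{1/3}/e$, we obtain
$$\psi\le S\log(2S/e)\le0.197\rho^{3/2}\log(0.145\rho^{3/2})\le0.115\rho^2 .$$
On the other hand, $\psi(1)+\sigma(\rho^2-1)/4=\sigma(\rho^2+1)/4-\gamma\ge0.117\rho^2$.

*Finite $n$.* The bound on $\Theta_-$ and the estimates for $\rho\ge9$ have strict margins, so they persist. Since $(f^*)'=\theta$, we have exactly $\Lambda(1)=\Lambda'(1)=0$. Convergence in $C^2$ near $1$ and uniform convergence on $[0,9]$ finish the proof. □

**4.2. The certificate.** Given a paired configuration and $v\in[0,\infty)^m$, assign to points with indices $i\ne j$ the slope
$$\Omega_{xy}=\begin{cases}p\,\Theta_-(v_iv_j)&\text{on the same side},\\ p\,\Theta_+(v_iv_j)&\text{on opposite sides}.\end{cases} \tag{2}$$

**Proposition 4.2.** *Consider a tame paired configuration with $\sum v_i^0u_i=0$, where $v^0\ge0$ and $|v^0|^2=m$. Put $K=4\alpha m+\log n$. There is $v\in[0,2K]^m$ with $|v|^2=m$ and $|v-v^0|^2=o(n)$ such that*
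$${\sum}'\big(\Omega_{xy}t_{xy}-f^*(\Omega_{xy})\big)\ge E_m'+cnV^2-CnK^3\eta, \tag{3}$$
*where $V^2=|v-\mathbf 1|^2+|\sum x_i|^2+|\sum y_i|^2$.*

Any linear relation among the $u_i$ can be made nonnegative by exchanging some $x_i$ with $y_i$.

*Proof.* We first remove the large entries of $v^0$. Put
$$\zeta=\sum v^0_jx_j=\sum v^0_jy_j=\sum v_j^0w_j,$$
so $|\zeta|^2=O(n)$ by Lemma 3.1. Pairing $x_i$ with the second expression and $y_i$ with the first gives $w_i\cdot\zeta\le\alpha m-v_i^0/2$.

Let $I=\{i:v_i^0>K\}$, $q^2=\sum_I(v_i^0)^2$ and $\zeta_I=\sum_Iv_i^0w_i$. On $I$ we have $w_i\cdot\zeta\le-v_i^0/4$, so $q^2\le4|\zeta_I||\zeta|$. Since $w_i\cdot w_j\le\alpha$ for $i\ne j$ and $|I|\le m/K^2$,
$$|\zeta_I|^2\le(C\delta+\alpha m/K^2)q^2=o(1)q^2 .$$
Hence $q=o(1)|\zeta|$.

Obtain $v$ by setting the entries in $I$ to zero and rescaling. Then $|\sum v_iw_i|=(1+o(1))|\zeta|$ and $|\sum v_iu_i|\le Cq$. Consequently
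$$\Big|\sum v_iu_i\Big|\le o(1)\Big(\Big|\sum w_i\Big|+|v-\mathbf 1|\Big). \tag{4}$$
In particular $V^2\le C(|\sum w_i|^2+|v-\mathbf 1|^2)$.

Adding the four terms for each $(i,j)$ and restoring the diagonal gives
$$\begin{aligned}\frac1{4p}{\sum}'\Omega_{xy}t_{xy}&=\sum_{i\ne j}\big(S(v_iv_j)\,w_i\cdot w_j-\sigma_nv_iv_j\,u_i\cdot u_j\big)\\&\ge S(0)\Big|\sum w_i\Big|^2+\beta\Big|\sum v_i^{3/2}w_i\Big|^2-\sigma_n\Big|\sum v_iu_i\Big|^2+\sigma_nm-CK^3\eta .\end{aligned}$$
Next, $\sum_{i\ne j}(v_i^2v_j^2-1)=m-\sum v_i^4\le0$. Lemma 4.1 thus gives
$${\sum}'f^*(\Omega_{xy})\le4m(m-1)\psi(1)-c\sum_{i\ne j}(v_iv_j-1)^2 .$$
With its diagonal included, the last sum equals $2m^2-2(\sum v_i)^2$, which is at least $m|v-\mathbf 1|^2$. The diagonal contributes only $O(K^2)|v-\mathbf 1|^2$.

Finally, $E_m'=4p\sigma_nm-4m(m-1)\psi(1)$. Subtract the two estimates and use (4) to absorb the negative square. □

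## 5. Combinatorial recovery

From now on $X$ is a minimizer with $2n+1$ points. By Lemma 2.1,
$$E(X)\le E'_{n-1}+2n\Phi_*+o(n)=4\gamma n^2+O(n). \tag{5}$$
For $t\ge0$ we have $f(t)\ge e^{pt}\ge p^2t^2/2$. So $X$ is tame, with $\alpha=C(\log n)/n$.

Since $|X|$ is odd, some $z_1\in X$ has all its inner products above $-0.9$. Let $Y_1\subset z_1^\perp$ be the projection given by Lemma 3.3.

**Proposition 5.1.** *For large $n$, the set $Y_1$ splits into pairs with inner products at most $-1+\delta$.*

*Proof.* Otherwise Lemma 3.3 applies again. Apply it for as long as possible. Each step raises $N-2d$ by one and raises $\|P\|_F$ by at most $o(1)$. By Lemma 3.1 the process stops after boundedly many steps.

The result is a tame paired set $Y$ of $2m$ points in $\mathbb R^d$, with $2m-2d\ge3$. The linear relations among its $u_i$ therefore form a space of dimension at least two.

Take any relation $v^0$ with $|v^0|^2=m$, adjust signs, and apply Proposition 4.2. The slopes are positive, and $\|\Omega\|_F\le n^{2+o(1)}$. Apply the tangent lines to the original inner products in $X$, and pass to those of $Y$ by Lemma 3.3. This gives
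$$E(X)\ge E_m'+cn|v-\mathbf 1|^2-n^{3/2+o(1)} .$$
By (5), $\sum(|v^0_i|-1)^2=o(n)$.

Apply this conclusion to two orthogonal relations $v^1,v^2$ of norm $\sqrt m$, and to $(v^1+v^2)/\sqrt2$. At some index all three entries have modulus in $[0.9,1.1]$. That is impossible. □

Points in different pairs of $Y_1$ have inner product $O(\delta)$. The corresponding $x,y\in X$ therefore satisfy $(z_1\cdot x)(z_1\cdot y)\le C\delta$. Since also $z_1\cdot x\le\alpha$, we have $z_1\cdot x=O(\sqrt\delta)$ outside a single pair.

Call the two points of $X$ in that pair $z_2,z_3$; if no pair is exceptional, choose any pair. The remaining $m=n-1$ pairs $x_i,y_i$ of $X$ form the *bulk*. From now on $\sum'$ refers to the bulk.

Let $\Pi=\operatorname{span}(z_1,z_2)$, and let $\omega$ be the component of $z_3$ in $\Pi^\perp$. Write each bulk point as
$$x=h_x+r_x\hat x,\qquad h_x\in\Pi,\quad\hat x\in\Pi^\perp,\quad|\hat x|=1,\quad r_x=\sqrt{1-|h_x|^2}.$$
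The plane $\Pi$ has an orthonormal basis consisting of $z_1$ and the image of $z_2$ in $Y_1$. Lemmas 3.1 and 3.2 thus give
$$|h_x|=O(\sqrt\delta),\qquad|\omega|=O(\sqrt\delta),\qquad\sum|h_x|^2=O(1).$$
Put $\hat t_{xy}=\hat x\cdot\hat y$ and
$$\Delta_{xy}=t_{xy}-\hat t_{xy}=h_x\cdot h_y+(r_xr_y-1)\hat t_{xy}.$$

**Lemma 5.2.** *The set $Y=\{\hat x\}\subset\Pi^\perp$ is tame and paired, with $\hat t_{xy}\le2\alpha$ for $x\ne y$. Moreover,*
$$\Delta_{xy}\ge\sum_{l=1}^2|z_l\cdot x|\,|z_l\cdot y|-C\alpha(|h_x|+|h_y|). \tag{6}$$

*Proof.* Put $k_l=z_l\cdot x$, $k_l'=z_l\cdot y$ and $\lambda=z_1\cdot z_2\in[-0.9,\alpha]$. Then
$$h_x\cdot h_y=\frac{k_1k_1'+k_2k_2'-\lambda(k_1k_2'+k_2k_1')}{1-\lambda^2}.$$
All $k_l,k_l'$ are at most $\alpha$, so
$$k_lk'_{j}\ge|k_l||k'_{j}|-2\alpha(|h_x|+|h_y|).$$
This proves (6) with $h_x\cdot h_y$ on the left. It follows that $\hat t_{xy}\le2\alpha$. Then (6) itself follows from $0\le1-r_xr_y\le|h_x|^2+|h_y|^2$.

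By (6), the positive part of $\hat t-t$ has Frobenius norm $o(1)$, so $Y$ is tame. Its inner products differ from those in $Y_1$ by $O(\delta)$, so it is paired. □

## 6. Quantitative complementary slackness

The set $Y$ has $m$ pairs in dimension $m-1$. After we choose the sides suitably, Proposition 4.2 applies to it with $K=O(\log n)$. The symbols $u_i,w_i,\eta,v,V,\Omega$ now refer to $Y$.

Let $t^0_{xy}=\mp\tau$ be the corresponding inner products of $D_m$. Put
$$\Omega^0=f'(t^0),\qquad\Omega'=\Omega-\Omega^0,\qquad\Xi^2={\sum}'(\hat t_{xy}-t^0_{xy})^2,\qquad L=\sum|h_x| .$$
By (2), for points with indices $i,j$,
$$|\Omega'_{xy}|\le\tilde O(n)\big(|v_i-1|+|v_j-1|\big),\qquad{\sum}'(\Omega'_{xy})^2\le\tilde O(n^3)V^2 . \tag{7}$$

**Lemma 6.1.** *The following estimates hold.*

1. $V=\tilde O(1)$, $L=\tilde O(1)$, *and* $f(z_k\cdot z_l)=\tilde O(n)$ *for $k\ne l$.*
2. $\sum|h_x|^2=\tilde O(\sqrt\delta)$, $\Xi^2=\tilde O(\sqrt\delta)$, *and* $\sum_y|\hat t_{xy}|=\tilde O(1)$ *for each $x$.*
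3. $\sum_i(u_i\cdot\xi)^2\ge\frac12|\xi|^2$ *for all $\xi\in\Pi^\perp$, and* $\eta\le\Xi^2$.

*Proof.* We have $p/10\le\Omega\le\tilde O(n)$ and $|h_x|\le C(|z_1\cdot x|+|z_2\cdot x|)$. So (6) gives
$${\sum}'\Omega\Delta\ge cnL^2-\tilde O(n)(L+1).$$
Combine this with (3) and Lemma 2.3:
$$E(X)\ge E_m'+cn(V^2+L^2)+cn\delta^{-1/2}{\sum}'(t-\theta(\Omega))^2+\sum_{k\ne l}f(z_k\cdot z_l)-\tilde O(n)(L+1).$$
Comparison with (5) proves item 1, and also $\sum'(t-\theta(\Omega))^2=\tilde O(\sqrt\delta)$.

Next, $\sum|h_x|^2\le C\sqrt\delta\,L$. To bound $\Xi$, write
$$\hat t-t^0=(t-\theta(\Omega))+(\theta(\Omega)-\theta(\Omega^0))-\Delta.$$
The middle term has squared norm $\tilde O(1/n)$, by (7) and Lemma 2.3. For the last term use $|\Delta_{xy}|\le|h_x||h_y|+C\delta|\hat t_{xy}|$ and Lemma 3.2.

The off-diagonal entries in a row of $\hat t$ are at most $2\alpha$, and their sum is $O(V+1)$. This bounds the sum of their moduli and completes item 2.

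The Gram matrix of the $u_i$ is now within $o(1)$, in operator norm, of that of $s_1,\dots,s_m$. The latter has $m-1=\dim\Pi^\perp$ eigenvalues equal to $1+\tau$. This gives the first inequality of item 3.

Apply it to each $w_j$. We have $u_j\cdot w_j=0$. For $i\ne j$, the number $4u_i\cdot w_j$ is a signed sum of four entries of $\hat t-t^0$. Hence $\eta\le\Xi^2$. □

Let $a$ and $b$ be the means of $h_x$ over the two sides. Let $\bar z_3$ be the normalized projection of $z_3$ to $\Pi$. Put $\bar z_1=z_1$ and $\bar z_2=z_2$.

**Proposition 6.2.** *We have $a,b=O(1/n)$ and $E(X)=E_m'+2n\Phi_*+o(n)$. Every limit point of $(pa,pb,\bar z)$ is an admissible minimizer of $\Phi$.*

*Proof.* By (3) and Lemma 6.1,
$${\sum}'f(t)\ge E_m'+{\sum}'\Omega\Delta-o(n).$$
The part $(r_xr_y-1)\hat t_{xy}$ of $\Delta$ contributes at most $\tilde O(n)\sum|h_x|^2=o(n)$ in modulus. In the remaining part, replacing $\Omega$ by $\Omega^0$ costs at most $\tilde O(n)LV(\sum|h_x|^2)^{1/2}=o(n)$, by (7). Restoring the terms with equal indices also costs $o(n)$. Therefore
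$${\sum}'f(t)\ge E_m'+m^2\big[f'(-\tau)(|a|^2+|b|^2)+2f'(\tau)\,a\cdot b\big]-o(n).$$

By Lemma 6.1, $pa$, $pb$ and $\sum r_{x_i}\hat x_i$ are $\tilde O(1)$. Since $|\omega|=O(\sqrt\delta)$, the mean of $p\,z_l\cdot x_i$ is $p\,\bar z_l\cdot a+o(1)$. Jensen's inequality gives
$$\sum_if(z_l\cdot x_i)\ge(1-o(1))\,m\,e^{p\bar z_l\cdot a},$$
and likewise for the other side.

Every limit of $\bar z$ is admissible, because $\alpha\to0$. Hence (5) and Lemma 2.2 show that $pa$ and $pb$ are bounded. The estimates above now read $E(X)\ge E_m'+2n\Phi(pa,pb,\bar z)-o(n)$. Compare with (5). □

## 7. Exact symmetry

Let $\bar X=\mathcal A(a,b,\bar z)$, and mark its quantities with a bar. Thus $\bar h_x$ is $a$ or $b$. Put $g_x=h_x-\bar h_x$ and $|g|^2=\sum|g_x|^2$. The $g_x$ sum to zero on each side.

A *block* is the part of $\sum'$ in which the sides of both points are prescribed. The quantities
$$\bar t-t^0=O(n^{-2}),\qquad\bar\Omega:=f'(\bar t)=\Omega^0+O(1)$$
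are constant on blocks. We use the slopes $\Omega^*=\bar\Omega+\Omega'$, and put
$$\Gamma^2=|g|^2+|\omega|^2+{\sum}'\big(t-\theta(\Omega^*)\big)^2 .$$

**Proposition 7.1.** *For large $n$,*
$$E(X)-E(\bar X)\ge cn\big(V^2+\delta^{-1/2}\Gamma^2\big).$$
*Consequently $X$ is congruent to $\bar X$.*

*Proof.* Call a term *negligible* if it is $\tilde O(V^2+nV\Gamma+n\Gamma^2)$. Such a term is $o(1)\cdot n(V^2+\delta^{-1/2}\Gamma^2)$.

*Step 1: the projected configuration.* Put $\Delta'=(t-\bar t)-(\hat t-t^0)$. Explicitly,
$$\Delta'_{xy}=g_x\cdot h_y+\bar h_x\cdot g_y+(r_xr_y-\bar r_x\bar r_y)\hat t_{xy}+(\bar r_x\bar r_y-1)(\hat t_{xy}-t^0_{xy}).$$
We have $|r_xr_y-\bar r_x\bar r_y|\le|g_x|+|g_y|$. The symmetric matrix $(|\hat t_{xy}|)$ has row sums $\tilde O(1)$, and hence operator norm $\tilde O(1)$. Also $L=\tilde O(1)$, $|\bar h_x|=O(1/n)$ and $1-\bar r_x=O(n^{-2})$. It follows that
$$\Big(\sum_x\Big(\sum_y|\Delta'_{xy}|\Big)^2\Big)^{1/2}\le\tilde O(|g|)+O(n^{-3/2}\Xi), \tag{8}$$
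where $y$ runs over points whose index differs from that of $x$.

Now write
$$\hat t-t^0=(t-\theta(\Omega^*))+(\theta(\Omega^*)-\theta(\bar\Omega))-\Delta'.$$
By (7), (8) and Lemma 2.3,
$$\Xi=\tilde O(\Gamma+n^{-1/2}V). \tag{9}$$
Since $\eta\le\Xi^2$, every term of size $\tilde O(n\eta)$ is negligible.

*Step 2: block sums.* We have $\hat x_i\cdot\hat y_i=-1+2|w_i|^2$. Expand $r_{x_i}r_{y_i}$ to second order in $g$. The linear terms sum to zero, so
$$\sum_i(t_{x_iy_i}-\bar t_{x_iy_i})=O(|g|^2+\eta). \tag{10}$$
Put $A=\sum\hat x_i$, $B=\sum\hat y_i$, $A_1=\sum r_{x_i}\hat x_i$ and $B_1=\sum r_{y_i}\hat y_i$.

- The block sums of $\hat t-t^0$ are $|A|^2$, $|B|^2$ and $A\cdot B-2\eta$. Each is $O(V^2+\eta)$.
- The block sums of $t-\bar t$ are $|A_1|^2$, $|B_1|^2$, and $A_1\cdot B_1$ minus the sum in (10).

Lemma 3.1 gives $|A_1-A|+|B_1-B|=O(|g|+n^{-2}V)$. So each block sum of $\Delta'$ is
$$O(V|g|+|g|^2+n^{-2}V^2+\eta). \tag{11}$$

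*Step 3: the bulk energy.* For each entry define
$$T(s)=f^*(s+\Omega')-f^*(s)-\Omega'\theta(s).$$
Lemma 2.3 with slopes $\Omega^*$, followed by a rearrangement, gives
$$\begin{aligned}{\sum}'\big(f(t)-f(\bar t)\big)\ge{}&cn\delta^{-1/2}{\sum}'(t-\theta(\Omega^*))^2+\Big[{\sum}'\big(\Omega\hat t-f^*(\Omega)\big)-E_m'\Big]\\&+{\sum}'(\bar\Omega-\Omega^0)(\hat t-t^0)+{\sum}'\bar\Omega\Delta'+{\sum}'\Omega'\Delta'-{\sum}'\big(T(\bar\Omega)-T(\Omega^0)\big).\end{aligned}$$
By (3), the bracket is at least $cnV^2$ up to a negligible term. The four sums in the second line are negligible:

- The first is $O(V^2+\eta)$, by Step 2.
- The second is $O(n)$ times (11).
- The third is $\tilde O(n)V(|g|+n^{-3/2}\Xi)$, by (7), (8) and the symmetry of $\Delta'$.
- In the fourth, $|T'(s)|\le Cn^{-3}(\Omega')^2$ by Lemma 2.3, and $\bar\Omega-\Omega^0=O(1)$. So it is $\tilde O(V^2)$, by (7).

The partner pairs $x_i,y_i$ lose at most a negligible amount, by convexity and (10).

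*Step 4: caps against the bulk.* Put $d_{lx}=z_l\cdot x-\bar z_l\cdot\bar h_x$. Then
$$d_{lx}=z_l\cdot g_x\quad(l=1,2),\qquad d_{3x}=z_3\cdot g_x+r_x\,\omega\cdot\hat x+O(|\omega|^2/n).$$
Apply Lemma 2.3 at the tangent points $\bar z_l\cdot\bar h_x$. These are $O(1/n)$ by Proposition 6.2, so the slopes are comparable to $n$. They are constant on each side.

The sum of $d_{lx}$ over a side is zero for $l=1,2$, and is $O(|\omega|(V+|g|+|\omega|))$ for $l=3$. So the linear terms are negligible.

The entries with $l=1,2$ control $|g|^2$. Also $\sum_xr_x^2(\omega\cdot\hat x)^2\ge|\omega|^2/2$, by Lemma 6.1(3). Hence $\sum d_{lx}^2\ge c(|g|^2+|\omega|^2)$, and the quadratic terms contribute at least $cn\delta^{-1/2}(|g|^2+|\omega|^2)$.

*Step 5: caps against caps.* For $l=1,2$ we have $z_l\cdot\bar z_3\le z_l\cdot z_3+\alpha|\omega|^2$. By Lemma 6.1(1),
$$f(z_l\cdot\bar z_3)-f(z_l\cdot z_3)\le Cn\alpha|\omega|^2f(z_l\cdot z_3)=\tilde O(n)|\omega|^2,$$
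which is negligible.

Adding Steps 3–5 proves the inequality. Since $X$ is a minimizer, $V=\Gamma=0$. Then $\Xi=\eta=0$ by (9), so $Y$ is congruent to $D_m$. Also $g=0$ and $\omega=0$. Thus $X$ is congruent to $\bar X$. □

## 8. The limiting problem

**Proposition 8.1.** *We have $\Phi_*<-11.9$. At every admissible minimizer $(a,b,z)$ of $\Phi$:*

1. $a\ne b$*, and no two caps are antipodal;*
2. *no nontrivial element of $O(2)$ preserves both $\{z_1,z_2,z_3\}$ and $\{a,b\}$;*
3. *exactly one pair of caps is orthogonal.*

*Proof.* Take
$$z_1=(0,1),\quad z_2=(1,0),\quad z_3=(-\tfrac{24}{25},-\tfrac7{25}),\quad a=(-2.3,\,3.2),\quad b=(1.9,\,-8.4).$$
The six exponents are $3.2$, $-8.4$, $-2.3$, $1.9$, $1.312$ and $0.528$. Their exponentials sum to less than $36.73$. The quadratic part is $89.7e^{-1/2}-62.5e^{1/2}<-48.63$. So $\Phi_*<-11.9$.

For the lower bounds we use two inequalities, valid for $s\ge0$:
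$$e^s-3.876s^2\ge-15.23,\qquad e^s-2.8s^2\ge-5.6. \tag{12}$$
At a critical point of $e^s-\lambda s^2$ we have $e^s/s=2\lambda$, and the value is $\lambda s(2-s)$. This forces $s\le3.22$ in the first case and $s\le2.73$ in the second, which proves (12).

Put $q=e^{-1/2}$ and
$$\varphi(A,B)=e^A+e^B+q(A^2+B^2)+2AB/q.$$
This is positive if $AB\ge0$. If $A>0>B$, drop $e^B$ and minimize over $B$ to get $\varphi\ge e^A-(q^{-3}-q)A^2$. Since $q^{-3}-q<3.876$, we have $\varphi\ge-15.23$ everywhere.

*Item 1.* If $a=b$ then $\Phi>0$. If $z_3=-z_2$, admissibility gives $z_1\perp z_2$. Write $a=Az_1+A'z_2$ and $b=Bz_1+B'z_2$. Since $q^{-1}-q=2\sigma$,
$$\Phi\ge\varphi(A,B)+\sum_{s=A',B'}(2\cosh s-2\sigma s^2).$$
Each summand is at least $2-0.043s^2+s^4/12\ge1.99$. Thus $\Phi\ge-11.25$, and the point is not a minimizer.

*Item 2.* A nontrivial rotation preserving the caps has order three. It forces $a=b=0$. For a reflection we may assume
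$$z_1=(0,1),\qquad z_{2,3}=(\pm\cos\vartheta,-\sin\vartheta),\qquad0\le\vartheta\le\pi/4.$$

Suppose it fixes $a=(0,A)$ and $b=(0,B)$. Then
$$\Phi=\varphi(A,B)+2e^{-A\sin\vartheta}+2e^{-B\sin\vartheta}.$$
If $A+B\le0$, this is at least $-11.23$. Otherwise we may assume $A\ge|B|$, and then $\Phi\ge e^A-4\sigma A^2\ge-5.6$.

Suppose instead that it exchanges $a=(d,\mu)$ and $b=(-d,\mu)$, where $d\ge0$. Then
$$\tfrac12\Phi=e^\mu+2e^{-\mu\sin\vartheta}\cosh(d\cos\vartheta)+2\gamma\mu^2-2\sigma d^2 .$$
If $\mu\ge d$, this is positive. If $\mu<0$, it is at least $e^s-4\sigma s^2$ with $s=d/\sqrt2$. If $0\le\mu<d$, put $s=(d-\mu)/\sqrt2$ and use $e^\mu\ge1.84\mu^2$ to get
$$\tfrac12\Phi\ge e^s-4\sigma s^2-4\sqrt2\,\sigma s\mu+(1.84+2q)\mu^2\ge e^s-2.8s^2 .$$
In each case (12) gives $\Phi\ge-11.2$.

*Item 3.* Two orthogonal pairs would produce an antipodal pair. Suppose there is no orthogonal pair. Then each cap can move freely, so each is a local minimum of $\xi\mapsto\log(e^{\xi\cdot a}+e^{\xi\cdot b})$ on the circle.

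Choose coordinates with $(a-b)/2=(d,0)$, $d>0$, and $(a+b)/2=(\mu_1,\mu_2)$, $\mu_2\ge0$. Up to a constant, the function on the two half circles is
$$F_\pm(s)=\mu_1s\pm\mu_2\sqrt{1-s^2}+\log\cosh(ds),\qquad-1\le s\le1 .$$
If $\mu_2=0$, strict convexity allows at most two local minima on the circle.

If $\mu_2>0$, the endpoints are not critical points on the circle, and $F_-$ is strictly convex. The function $F_+''$ is even and strictly decreasing in $|s|$, so $F_+$ has at most one interior local minimum. Again there are at most two local minima, whereas the three caps are distinct. □

**Proof of Theorems 1.1 and 1.2.** Proposition 7.1 shows that every minimizer is a tricapped antiprism for large $n$. Propositions 6.2 and 8.1 give the statements of Theorem 1.2 for the parameters constructed in Section 6.

By Proposition 8.1(1), the inner products of the caps stay bounded away from $-1$. So the caps are exactly the points without a nearly antipodal partner. Every symmetry of $X$ therefore preserves the set of caps, the plane $\Pi$ and the set $\{a,b\}$.

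If a symmetry permuted the caps nontrivially for infinitely many $n$, a limit would contradict Proposition 8.1(2). So for large $n$ every symmetry fixes $\Pi$ pointwise. Since $a\ne b$, it preserves each simplex, and hence lies in $S_{n-1}$.

The caps are then the only points of $X$ fixed by the symmetry group. So $X$ determines its parameters up to $O(2)$, relabeling of the caps and exchange of $a$ with $b$. Theorem 1.2 therefore holds for every representation of $X$. □

## 9. Concluding remarks

The identity (1) has a residual of order one, and the bound (3) is applied only after a projection. Neither is tight at the minimizer. The conclusion is exact because the final comparison is with a configuration that has the same averages, so all first-order errors cancel.

*Scope.* The results concern the exponent $n-2$ and sufficiently large $n$. The threshold that the proof would give is very large, and we make no claim for small $n$. Uniqueness of the minimizer up to congruence remains open. By Theorem 1.1 it is now a question about six real variables. A first step would be to locate the minimizers of $\Phi$ by validated numerics of the kind used in [14].

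*Toward more points.* Section 3 applies to $2n+k$ points for every fixed $k\ge0$. For $k\ge3$ the pairs satisfy several independent linear relations. One would then need a version of Lemma 4.1 in which the $v_i$ are vectors.
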